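\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\bbR{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\sg}[2]{\lfloor #1\rceil^{#2}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}
\begin{frontmatter}
\title{An Elementary Convergence Proof for the Super-Twisting Algorithm
with Observer-Based Adaptive Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Xiong, Kamal and Jin on the
super-twisting algorithm (STA) with observer-based adaptive gains. The
perturbation is assumed bounded, with slope at most $\eta L$, where $L>0$ and
$0<\eta<1$ are design parameters. Then all signals are bounded, and in finite
time the observer becomes exact, the gain reaches its target, and the state
vanishes. Matrix inequalities and moving ellipses are replaced by a sum of two
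absolute values, whose decrease is checked in two lines. Convergence of the
observer at the prescribed gains, for which the only earlier proof we know is
computer-assisted, is proved by hand. No stability theorem is quoted. An example
shows that the quadratic function used in the original proof can increase along
solutions.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The super-twisting algorithm (STA) \cite{Levant93} produces a second order
sliding mode from measurements of the sliding variable alone. Its gains have to
dominate the perturbation, while oversized gains aggravate chattering. This has
led to variable and adaptive gains \cite{Gonzalez,Shtessel,Utkin}. Xiong, Kamal
and Jin \cite{XKJ} estimate the perturbation with a third-order observer, let one
gain track the size of the estimate in the manner of \cite{Utkin}, and compute
the other gain from the first. Their main result \cite[Theorem~2]{XKJ} is that
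this loop converges in finite time. Its proof meets two difficulties.

The first is the observer. Its convergence is quoted in \cite{XKJ} from Levant
\cite{Levant03}, who proves that suitable gains exist but selects the numerical
values by simulation. Zapf, Moreno and Horn \cite[Theorem~2]{ZMH} recently gave
what they report to be the first proof at these values. It uses sum-of-squares
certificates found and checked by computer, and it also covers other tunings and
orders, which are not considered here.

The second is the STA with moving gains. It is treated in
\cite[Theorem~1]{XKJ} with the quadratic function of Moreno and Osorio \cite{MO}
and a time-dependent family of ellipses. For constant gains, nonsmooth functions
are also known. That of Seeber and Horn \cite{SH} is a multiple of the absolute
value of the second state on part of the plane. Seeber \cite{Seeber} builds one
from nested maxima, and for the STA obtains the condition $\alpha^2>8\beta$ in
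the notation below. These are the closest predecessors of the function used here.

This paper settles both points by elementary estimates. For the STA, a $1$-norm
in the square-root coordinates of \cite{MO} decreases at least at a fixed rate,
however fast the gains vary. Polyhedral norms are a classical tool for linear
inclusions \cite{MP}; the observation here is that one such norm fits every gain
pair generated by the rule of \cite{XKJ}. For the observer, one linear estimate
and three scalar differential inequalities give a contraction, and the scaling
argument of Levant \cite{Levant03,Levant05} turns it into finite-time
convergence. The division into three phases (observer, gain, state) is that of
\cite{XKJ}.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} contains the
proof and ends with the main theorem. Section~\ref{sec:example} applies it to the
data of \cite{XKJ} and shows why the original quadratic function has to be
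replaced. Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

Let $\sgn$ be the set-valued sign, with $\sgn 0=[-1,1]$, and write
$\sg{y}{k}=|y|^k\sgn y$ for $k>0$. The STA is
\begin{equation}\label{sta}
\dot z_1=-\alpha(t)\sg{z_1}{1/2}+z_2,\qquad
\dot z_2\in-\beta(t)\sgn z_1+\rho_0(t).
\end{equation}
Solutions are locally absolutely continuous, and relations between derivatives
hold almost everywhere. The design constants are arbitrary numbers
\[
0<\eta<1,\qquad h>1,\qquad p>0,\qquad \beta_m>0,\qquad L>0 .
\]
The assumption of the main theorem is that $\rho_0$ is locally absolutely
continuous and, for some constant $L_1$,
\begin{equation}\label{rho}
|\rho_0(t)|\le L_1,\qquad |\dot\rho_0(t)|\le\eta L .
\end{equation}
This includes the hypothesis $|\dot\rho_0|\le L_2(t)<\eta L$ of \cite{XKJ}. The
estimates below concern one solution at a time. They therefore also apply to a
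perturbation $\rho_0(z,t)$ that satisfies \eqref{rho} along the solution, with
$\dot\rho_0$ the total derivative. The task is to show that the gains of
\cite{XKJ}, recalled below, bring $z=(z_1,z_2)$ to zero in finite time.

The following fact from calculus is used repeatedly.

\begin{lem}\label{descent}
Let $U$ be continuous on $[t_0,t_1]$, and let $m\in\bbR$ and $\gamma\ge0$.
Suppose that in the set $\{U>m\}$, apart from a locally finite set of times,
$U$ is locally absolutely continuous with $\dot U\le-\gamma$. Then
$U(t)\le\max\{m,\,U(t_0)-\gamma(t-t_0)\}$ on $[t_0,t_1]$.
\end{lem}

\begin{proof}
Let $t>t_0$ and $U(t)>m$. Take the longest interval $(s,t]\subset[t_0,t]$ on
which $U>m$. Integrating between the exceptional times and using continuity gives
$U(t)\le U(s)-\gamma(t-s)$. Thus $U(s)>m$, which forces $s=t_0$.
\end{proof}

\section{Adaptive-gain design}\label{sec:main}

The observer, the relation between the two gains, and the update law are treated
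in turn.

\subsection{Estimation of the disturbance $\rho_0(t)$}

With $e_1=z_1-\hat z_1$, the observer of \cite{XKJ} is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat z}_1&=-\alpha\sg{z_1}{1/2}+\hat z_2+k_1\sg{e_1}{2/3},
   &k_1&=3L^{1/3},\\
\dot{\hat z}_2&\in-\beta\sgn z_1+\hat z_3+k_2\sg{e_1}{1/3},
   &k_2&=1.5\sqrt3\,L^{2/3},\\
\dot{\hat z}_3&\in k_3\sgn e_1,
   &k_3&=1.1L .
\end{aligned}
\end{equation}
As in \cite{XKJ}, the control signal $\beta\sgn z_1$ is the same in \eqref{sta}
and \eqref{obs}. Hence, with $e_2=z_2-\hat z_2$ and $e_3=\rho_0-\hat z_3$,
\begin{equation}\label{err}
\dot e_1=e_2-k_1\sg{e_1}{2/3},\quad
\dot e_2=e_3-k_2\sg{e_1}{1/3},\quad
\dot e_3\in\dot\rho_0-k_3\sgn e_1 .
\end{equation}

\begin{lem}\label{observer}
Let $|\dot\rho_0|\le L$. Every solution of \eqref{err} starting at $t=0$ is
bounded on its interval of definition. If that interval is $[0,\infty)$, the
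solution vanishes from some finite time on.
\end{lem}

\begin{proof}
Let a prime denote differentiation in $\tau=9t/4$, and put
\[
X=\tfrac{3\sqrt3}{2}\sg{e_1/L}{1/3},\qquad Y=\tfrac94\,e_2/L,\qquad w=e_3/L .
\]
Abbreviate $x=|X|$, $q=xX$, $E=X^3$ and $c=2\sqrt3$. Then \eqref{err} gives
\begin{equation}\label{norm}
E'=c(Y-q),\qquad Y'=w-X,\qquad
w'\in-\tfrac{22}{45}\sgn X+[-\tfrac49,\tfrac49].
\end{equation}
In particular $|w'|\le14/15$, and $-w'$ has the sign of $X$ when $X\ne0$. Let
$N=\max\{x,|Y|^{1/2},|w|\}$.

Consider any solution of \eqref{norm} with $N\le1$ on an interval $[0,\tau_1]$.
Say that a bound holds \emph{soon} if, for some absolute constants $T>0$ and
$0<\varepsilon<1$, it holds for $T\le\tau\le\tau_1$, and it holds on all of
$[0,\tau_1]$ when $N(0)\le\varepsilon$. Steps 1--3 show that
\begin{equation}\label{claim}
N\le\vartheta:=\sqrt{0.995}\quad\text{soon.}
\end{equation}

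\emph{Step 1: $|E-w|\le0.98$ soon.} The differences $u=E-w$ and $v=Y-w$ obey
\[
u'=c(v-u)+c\,d_1,\qquad v'=-u+2d_1+d_2,
\]
where
\[
d_1=-\tfrac1c\,w'-Xx(1-x),\qquad d_2=-(1-\tfrac2c)\,w'-X(1-x)^2 .
\]
Each $d_i$ is a difference of two terms of the same sign, the second of size at
most $4/27$. Hence $|d_1|\le0.27$ and $|d_2|\le0.4$.

This linear system has characteristic polynomial $s^2+cs+c$. Put
$\omega=\sqrt{c-3}\in(0.68,0.69)$. The impulse responses from $d_2$ and from
$d_1$ to $u$ are, respectively,
\[
\varphi(\tau)=\tfrac c\omega\,e^{-\sqrt3\tau}\sin\omega\tau,\qquad
\psi=\varphi'+2\varphi
=c\,e^{-\sqrt3\tau}\Bigl(\cos\omega\tau+\tfrac{2-\sqrt3}{\omega}\sin\omega\tau\Bigr).
\]
Their integrals over $[0,\infty)$ are $1$ and $2$. They are nonnegative up to the
times $\pi/\omega$ and $\pi/(2\omega)$, and their sizes are at most
$6e^{-\sqrt3\tau}$ and $4e^{-\sqrt3\tau}$. Since $e^{-\sqrt3\pi/(2\omega)}<1/50$,
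\[
\int_0^\infty|\varphi|\le1+\frac{2\cdot6}{50^2\sqrt3}<1.01,\qquad
\int_0^\infty|\psi|\le2+\frac{2\cdot4}{50\sqrt3}<2.1 .
\]
So the forced part of $u$ has size at most $2.1\cdot0.27+1.01\cdot0.4=0.971$.
The free part is bounded by an absolute constant times $N(0)e^{-\sqrt3\tau}$, and
is therefore soon below $0.009$.

\emph{Step 2: $|w|\le0.98$ soon.} Once Step 1 applies, $w>0.98$ implies $E>0$ and
hence $w'\le-2/45$. Use Lemma~\ref{descent} and the symmetry
$(E,Y,w)\mapsto-(E,Y,w)$ of \eqref{norm}.

\emph{Step 3: $|Y|\le0.995$ and $|q|\le0.995$ soon.} Let $F=Y-\min\{q,q/2\}$ and
$\mu=4/\sqrt3$, so that $q'=\mu(Y-q)/x$ for $X\ne0$. Suppose that Steps 1 and 2
apply and $F>0.495$. If $X>0$, the inequality of arithmetic and geometric means
and $2\mu-\mu^2/2>1.95$ give
\[
F'=w-\Bigl(1-\frac\mu4\Bigr)x-\frac{\mu F}{2x}\le0.98-\sqrt{1.95F}<-0.002 .
\]
If $X<0$, then $w\le1-x^3$ by Step 1. Using $x\le(1+x^2)/2$,
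\[
xF'=xw+x^2-\mu F\le\tfrac12+\tfrac32x^2-x^4-\mu F\le\tfrac{17}{16}-\mu F<-0.07,
\]
so $F'<-0.07$. If $X=0$, then $E'=cF>0$, so this zero of $E$ is isolated. By
Lemma~\ref{descent}, soon $F\le0.495$, and hence
\[
Y\le0.495+q/2\le0.995 .
\]
Then $q>0.995$ implies $E'\le c(0.495-q/2)<-0.0025c$. Lemma~\ref{descent},
applied to $E$, shows that $q\le0.995$ soon. Symmetry gives the lower bounds and
proves \eqref{claim}.

\emph{Step 4: scaling.} For $R>0$, the functions $X/R$, $Y/R^2$, $w/R$, evaluated
at $\tau_0+R\tau$, again solve \eqref{norm}, and $N$ is divided by $R$. Take
$T,\varepsilon$ from \eqref{claim}. Given any solution, choose $R>0$ with
$N(0)\le\varepsilon R$. At a first time with $N=R$, \eqref{claim} would give
$N\le\vartheta R$. Hence $N<R$ throughout. On $[0,\infty)$, repeated use of
\eqref{claim} gives $N\le\vartheta^nR$ for
$\tau\ge TR(1+\vartheta+\dots+\vartheta^{n-1})$. So $N=0$ for
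$\tau\ge TR/(1-\vartheta)$.
\end{proof}

\subsection{Selection of $\alpha$ and $\beta$}

Put $a=\sqrt{h/p}$. For $\beta>0$, the rule of \cite[(18), (20)]{XKJ} is
\begin{equation}\label{rule}
\alpha=a\,\frac{h-2\lambda+h\lambda^2}{h(1-\lambda^2)},\qquad
\lambda=\frac{\sqrt{1+4p\beta/h+4p^2\beta^2}-1}{2p\beta}.
\end{equation}
Here $\lambda$ is the positive root of $\lambda-1/h=p\beta(1-\lambda^2)$.
Comparing the signs of the two sides gives $1/h<\lambda<1$. The fraction defining
$\alpha$ equals $1+2\lambda(\lambda-1/h)/(1-\lambda^2)=1+2\lambda p\beta$.
Therefore
\begin{equation}\label{key}
a\alpha=a^2+2h\lambda\beta,\qquad\text{and so}\qquad
a^2+2\beta\le a\alpha\le a^2+2h\beta .
\end{equation}

\begin{thm}\label{variable}
Let $\rho_0$ and $\beta$ be measurable and locally bounded, with
$\beta\ge\max\{\beta_m,|\rho_0|/\eta\}$ for $t\ge t_0$, and let $\alpha$ be given
by \eqref{rule}. Define
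\[
V(z)=a|z_1|^{1/2}+\bigl|z_2-a\sg{z_1}{1/2}\bigr|,\qquad
\gamma=(1-\eta)\beta_m .
\]
Then every solution of \eqref{sta} satisfies
\[
V(z(t))\le\max\{0,\;V(z(t_0))-\gamma(t-t_0)\},\qquad t\ge t_0 .
\]
In particular, the origin is globally finite-time stable, uniformly in such
$\rho_0$ and $\beta$, and $z(t)=0$ for $t\ge t_0+V(z(t_0))/\gamma$.
\end{thm}

\begin{proof}
Where $z_1>0$, put $r=a\sqrt{z_1}$. Then $V=\max\{z_2,\,2r-z_2\}$ and
$2\dot r=a^2z_2/r-a\alpha$. Absolutely continuous functions have equal
derivatives almost everywhere on the set where they agree. So, by \eqref{key},
\[
\dot V=
\begin{cases}
-\beta+\rho_0, & z_2\ge r,\\
a^2z_2/r-a\alpha+\beta-\rho_0\le-\beta-\rho_0, & z_2<r .
\end{cases}
\]
In both cases $\dot V\le-\beta+|\rho_0|\le-\gamma$. Changing the signs of $z$ and
$\rho_0$ covers $z_1<0$. If $z_1=0$ and $V>0$, then $z_2\ne0$ and $\dot z_1$ has
the sign of $z_2$ nearby, so this zero of $z_1$ is isolated.
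Lemma~\ref{descent} now gives the estimate. Stability follows because $V$ is
continuous, positive definite and radially unbounded.
\end{proof}

\subsection{Update law for $\alpha$ and $\beta$}

The gain $\alpha$ follows \eqref{rule}, and $\beta$ is updated by
\begin{equation}\label{law}
\dot\beta\in-L\sgn(\eta\beta-|\hat z_3|)-\frac L\eta\,\mathrm H(\beta-\beta_m),
\end{equation}
where $\mathrm H(y)=0$ for $y>0$, $\mathrm H(0)=[-1,0]$, and $\mathrm H(y)=-1$
for $y<0$. For $\beta>0$, the right-hand side of the closed loop is upper
semicontinuous with nonempty compact convex values. Hence solutions exist locally
and can be continued as long as they stay in a compact subset of this region
\cite[\S7]{Filippov}. The main result, \cite[Theorem~2]{XKJ}, can now be proved.

\begin{thm}\label{main}
Assume \eqref{rho}. For every initial value
$(z_0,\hat z_0,\beta_0)\in\bbR^2\times\bbR^3\times[\beta_m,\infty)$, each maximal
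solution of \eqref{sta}, \eqref{obs}, \eqref{rule}, \eqref{law} is defined and
bounded on $[0,\infty)$. Moreover, there are finite times
$t_e\le t_\delta\le t_z$ such that
\begin{enumerate}
\item $\hat z_3(t)=\rho_0(t)$ for $t\ge t_e$;
\item $\beta(t)=\max\{\beta_m,|\rho_0(t)|/\eta\}$ for $t\ge t_\delta$;
\item $z(t)=0$ for $t\ge t_z$.
\end{enumerate}
One can take $t_z=t_\delta+V(z(t_\delta))/((1-\eta)\beta_m)$.
\end{thm}

\begin{proof}
If $\beta<\beta_m$, then $\dot\beta\ge L/\eta-L>0$. So $\beta\ge\beta_m$
throughout, by Lemma~\ref{descent} applied to $-\beta$. The error $e$ is bounded
by Lemma~\ref{observer}. Together with
\[
|\dot\beta|\le L+L/\eta,\qquad |\dot z_2|\le\beta+L_1,\qquad
\tfrac{d}{dt}|z_1|\le|z_2|,
\]
this excludes escape in finite time. Lemma~\ref{observer} then gives statement~1.

The target $b=\max\{\beta_m,|\rho_0|/\eta\}$ is bounded, and $|\dot b|\le L$. For
$t\ge t_e$, \eqref{law} and $\beta\ge\beta_m$ give
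\[
\dot\beta=-L\quad\text{if }\beta>b,\qquad\qquad
\dot\beta\ge L\quad\text{if }\beta<b .
\]
Since $b$ is bounded, $\beta$ cannot remain on one side of it forever. The two
therefore meet at some $t_\delta\ge t_e$. They stay equal by Lemma~\ref{descent},
because $\frac d{dt}|\beta-b|\le-L+|\dot b|\le0$ wherever they differ. This is
statement~2.

Theorem~\ref{variable} with $t_0=t_\delta$ gives statement~3. Finally, $z$ and
$\beta$ are continuous, and equal $0$ and $b$ after $t_z$. Hence they are
bounded, and so are $\alpha$ and $\hat z=(z_1,z_2,\rho_0)-e$.
\end{proof}

\section{Example}\label{sec:example}

The simulation in \cite{XKJ} uses $\eta=0.99$, $h=1.01$, $p=0.01$, $\beta_m=1$,
$L=200$ and $\rho_0=10\sin2\pi t+5\cos5\pi t$. Here
$|\dot\rho_0|\le45\pi<198=\eta L$. Theorem~\ref{main} applies, with
$a=\sqrt{101}$ and $t_z=t_\delta+100\,V(z(t_\delta))$.

Theorem~\ref{variable} proves the finite-time stability asserted in the auxiliary
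result \cite[Theorem~1]{XKJ}. That result also asserts that
\[
W=|z_1|-\tfrac2a\sg{z_1}{1/2}z_2+pz_2^2
\]
is a strict Lyapunov function when $\beta=\max\{\beta_m,|\rho_0|/\eta\}$, and it
derives a time estimate from $W$. This assertion about $W$ is false. Keep the
constants above and take $\rho_0\equiv9.9$. Then $\beta=10$, and
$\alpha\ge a+20/a>12$ by \eqref{key}. At $z=(1,11)$,
\[
\dot W=\Bigl(\frac{11}a-1\Bigr)(\alpha-11)-0.2\Bigl(0.11-\frac1a\Bigr)
>0.09-0.003>0 .
\]
The reason is that the ellipse condition of \cite{XKJ} is needed at
$p(\beta-\rho_0\sgn z_1)$ but is checked at $p\beta$. The statement of the main
theorem does not involve $W$, so none of it is lost.

\section{Conclusion}\label{sec:conclusion}

Under the perturbation bounds \eqref{rho}, the convergence theorem of Xiong,
Kamal and Jin holds for all admissible design constants and initial values. The
gain rule enters the convergence argument through the single inequality
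$a\alpha\ge a^2+2\beta$, which makes a $1$-norm decrease and yields an explicit
bound on the last phase. The observer at the prescribed gains is handled by a
contraction estimate that can be checked by hand.

\end{document}
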